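\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{$\hfill\Box$\medskip}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp Stability of Characterizations of Pareto Distribution and the Global Efficiency of Tests Based on Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto distribution is the only continuous law for which the ratio $X_{k+1:k+m}/X_{k:k+m}$ of consecutive order statistics is distributed as the minimum of $m$ observations. We find the exact order of stability of each of these characterizations in the uniform metric, assuming only continuity. The exponent is determined by $m$ and by the complex roots of an explicit polynomial. As a consequence we obtain the order of the Bahadur slope of the corresponding Kolmogorov type tests at every continuous alternative, and their exact separation rates. Such a test is minimax rate optimal if and only if $m=1$ and $k+m\le13$. In that case its statistic is, for every sample without ties, within constant factors of the Kolmogorov distance from the data to the Pareto family.
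\end{abstract}

{\small\textbf{keywords:} Pareto distribution, stability of characterizations, integrated Cauchy functional equation, Bahadur efficiency, U-statistics

\textbf{MSC(2020):} 62E10, 62G10, 62G20, 62G30}

\section{Introduction}

A test based on a characterization does not compare the data with the hypothetical family directly. It compares two statistics which are equidistributed only for that family. The idea is due to Linnik, see the survey \cite{Nikitin}.

Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c \cite{OJM} applied it to Pareto distribution. They used the equidistribution of $X$ and $\max\{X/Y,Y/X\}$, a form of the theorem of Puri and Rubin \cite{PR}. This is the first of the characterizations by consecutive order statistics, which go back to Rossberg \cite{Rossberg}, see also \cite{LR}. Tests based on this family were studied in \cite{NV}, \cite{Obradovic}, \cite{Volkova10}, \cite{Volkova16}. For recent Pareto tests based on other characterizations see \cite{BEK}, \cite{NDB}.

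Such tests are usually assessed by simulation and by local Bahadur efficiency for a few parametric alternatives. This does not tell how much can be lost, over all alternatives, by looking at the data only through the characterization. To answer that one needs a stability theorem of exact order: if the two statistics are equidistributed up to an error $\varepsilon$, how far from the family can the distribution be?

These characterizations reduce to the integrated Cauchy functional equation $G(t)=\int G(t+y)\kappa(dy)$, see \cite{LR}. The closest earlier stability results are those of Shimizu \cite{Shimizu} and of Gu and Lau \cite{GL}. They require the error to decay exponentially relative to the solution, and a test statistic gives no such control. Convolution equations on a half-line were applied to stability problems in \cite{Yan}, and further stability results for the exponential law can be found in \cite{AV}. We know of no earlier estimate of exact order for these characterizations in the uniform metric, even for that of Puri and Rubin. The difficulty is that $\kappa$ depends on the unknown distribution, which may be singular or nearly lattice.

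In this paper we solve the problem for the whole family. The answer has an unexpected threshold. The characterization by the ratio of the two largest of $r$ observations is linearly stable for $r\le13$, and only H\"older stable for $r\ge14$. For $r\ge27$ there are even regular parametric alternatives for which the test has zero local efficiency. The polynomial responsible for this is the one known from the analysis of $r$-ary search trees, see \cite{MP}, \cite{CLP}.

Section 2 contains the test statistics and the main theorem. In section 3 we show that approximate solutions of the equation are regular on small scales, and in section 4 we deduce the main theorem. Section 5 deals with the test statistics and their Bahadur efficiency. In section 6 we compare their power with the best possible.

\section{The Test Statistics and the Stability Theorem}

Denote by $\mathcal P$ the set of Pareto distribution functions $1-x^{-\alpha}$, $x\ge1$, $\alpha>0$, and by $\|\cdot\|$ the supremum norm. Fix integers $k,m\ge1$ and put $r=k+m$. For i.i.d. variables with distribution function $F$ on $[1,\infty)$ let
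\[
H_F(x)=P\Big\{\frac{X_{k+1:r}}{X_{k:r}}\le x\Big\},\qquad L_F(x)=P\{\min(X_1,\dots,X_m)\le x\},
\]
\[
\Delta(F)=\|H_F-L_F\|,\qquad d(F)=\inf_{F_0\in\mathcal P}\|F-F_0\|.
\]
The characterization says that a continuous $F$ has $\Delta(F)=0$ if and only if $F\in\mathcal P$.

Consider a sample of size $n\ge r$ with empirical distribution function $F_n$. Let $H_n(x)$ be the proportion of its $r$-element subsamples in which the above ratio is at most $x$. Let $L_n(x)$ be the proportion of its $m$-element subsamples whose minimum is at most $x$. For testing $H_0:F\in\mathcal P$ we consider
\[
V_n=\|H_n-L_n\|\qquad\text{and}\qquad D_n=d(F_n).
\]
Their null distributions do not depend on $\alpha$. For $k=m=1$, $V_n$ is the statistic of \cite{OJM}, and for $m=1$ it is that of \cite{Volkova16}. The minimum Kolmogorov distance $D_n$ serves as a benchmark.

Let $\sigma$ be the largest real part of a root $z\ne1$ of
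\begin{equation}\label{char}
\prod_{l=1}^k(mz+l)=\prod_{l=1}^k(m+l),
\end{equation}
with $\sigma=-\infty$ if $k=1$. Comparing moduli we see that $\sigma<1$. Put
\[
\gamma=\min\{1/m,\;1-\sigma\}.
\]

\begin{theorem}\label{main}
There are constants $c,C>0$, depending only on $k$ and $m$, with the following properties.

(a) For every continuous distribution function $F$ on $[1,\infty)$,
\[
c\,\Delta(F)\le d(F)\le C\Delta(F)^\gamma .
\]

(b) For every small $\varepsilon>0$ there is an absolutely continuous $Q_\varepsilon$ such that $d(Q_\varepsilon)\ge c\varepsilon^\gamma$, while $H_{Q_\varepsilon}$ and $L_{Q_\varepsilon}$ differ by at most $C\varepsilon$ even in total variation. As $\varepsilon\to0$, $Q_\varepsilon$ converges in total variation to a Pareto law.
\end{theorem}

The proof is completed in section 4. We first determine when $\gamma=1$. This requires $m=1$, and then \eqref{char} is the characteristic equation of $r$-ary search trees. Its roots are well studied, but we include a proof of what we need.

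\begin{lemma}\label{roots}
Let $m=1$. Then $\sigma<0$ for $r\le13$ and $\sigma>0$ for $r\ge14$. Hence, in general, $\gamma=1$ if and only if $m=1$ and $r\le13$.
\end{lemma}
\pf For $s\in[0,1]$ there is a unique $y(s)\ge0$ with $\prod_{l\le k}|s+iy(s)+l|=r!$. It is continuous and decreasing, and $y(1)=0$. The same is true of the argument $\Theta(s)=\sum_{l\le k}\arctan\frac{y(s)}{s+l}$. The roots with nonnegative real part are the points $s\pm iy(s)$ with $\Theta(s)\in2\pi\mathbb Z$. So $\sigma<0$ if $\Theta(0)<2\pi$, and $\sigma>0$ if $\Theta(0)>2\pi$.

Let $y_0=11/4$ and
\[
R_k=\prod_{l=1}^k\frac{l^2+y_0^2}{(l+1)^2},\qquad \Theta_k=\sum_{l=1}^k\arctan\frac{y_0}{l}.
\]
To three decimals, $R_{12}=1.062$, $R_{13}=0.957$, $\Theta_{12}=6.181$ and $\Theta_{13}=6.390$. The factors of $R_k$ exceed one exactly for $l\le3$. Thus for $k\le12$ we have $R_k>1$, so $y(0)<y_0$ and $\Theta(0)<\Theta_{12}<2\pi$. For $k\ge13$ we have $R_k<1$, so $y(0)>y_0$ and $\Theta(0)>\Theta_{13}>2\pi$. \eop

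If $k\le4$ and $\re z\ge0$, the arguments of the factors in \eqref{char} cannot add up to a nonzero multiple of $2\pi$. So in this case $\sigma<0$ for every $m$. Some values of $\gamma$ are shown in table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
 & $m=1,\ r\le13$ & $m=1,\ r=14$ & $m=1,\ r=27$ & $k\le4$\\\hline
$\gamma$ & $1$ & $\approx0.96$ & $\approx0.48$ & $1/m$
\end{tabular}
\caption{The stability exponent}\label{tab}
\end{table}

The next lemma gives the first inequality of theorem \ref{main}(a), since $\Delta$ vanishes on $\mathcal P$.

\begin{lemma}\label{lip}
For arbitrary distribution functions $F,\widetilde F$ on $[1,\infty)$ and every sample,
\[
|\Delta(F)-\Delta(\widetilde F)|\le3r\|F-\widetilde F\|,\qquad |V_n-\Delta(F)|\le3r\|F_n-F\|+r^2/n .
\]
\end{lemma}
\pf As a function of one observation, $X_{k+1:r}/X_{k:r}$ is first nonincreasing and then nondecreasing, so its sublevel sets are intervals. Replacing the observations one at a time gives $\|H_F-H_{\widetilde F}\|\le2r\|F-\widetilde F\|$. Clearly $\|L_F-L_{\widetilde F}\|\le m\|F-\widetilde F\|$. Comparing sampling with and without replacement gives $|V_n-\Delta(F_n)|\le r^2/n$. \eop

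\section{Approximate Solutions of the Functional Equation}

We work in a more general setting. Let $w$ be a positive continuous function on $(0,1)$, with $w\in L^p$ for some $p\in(1,\infty)$ and $\int_0^1uw(u)du=1$. Put
\[
a=1-\frac1p,\qquad W(u)=\int_0^uw(v)dv,\qquad M(z)=\int_0^1u^zw(u)du,\qquad M_0=M(0)>1 .
\]
For a finite measure or integrable function $\nu$ on $[0,\infty)$ we write $\widehat\nu$ for its Laplace transform and $\nu\star f(t)=\int f(t+y)\nu(dy)$. Note that $(\nu*\nu')\star f=\nu\star(\nu'\star f)$.

Let $\mathcal S$ be the set of continuous nonincreasing $G$ on $[0,\infty)$ with $G(0)=1$ and $G(\infty)=0$. To $G\in\mathcal S$ we attach
\[
\mu=-dG,\qquad \kappa=w(G)\mu,\qquad \delta(G)=\|G-\kappa\star G\|.
\]
Under $\mu$ the function $G$ is uniformly distributed. Therefore
\begin{equation}\label{basic}
\kappa(t,\infty)=W(G(t)),\qquad \kappa(A)\le\|w\|_p\,\mu(A)^a,\qquad \kappa\star G(0)=1 ,
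\end{equation}
and $W$ is H\"older with exponent $a$. If $X\sim\mu$ and $Y\sim\kappa/M_0$ are independent, then $\kappa\star G(t)=P\{X-Y>t\mid X>Y\}$. So $\delta(G)$ measures the failure of lack of memory at a random time.

Our problem is the case $G(t)=(1-F(e^t))^m$. Indeed,
\[
1-H_F(e^t)=\binom rk\int_0^\infty G(t+y)\,dF^k(e^y)=\kappa\star G(t)
\]
for $w(u)=\binom rk\frac km(1-u^{1/m})^{k-1}u^{1/m-1}$. Hence
\begin{equation}\label{red}
\Delta(F)=\delta(G),\qquad M(z)=\prod_{l=1}^k\frac{m+l}{mz+l}.
\end{equation}

A change of the scale of $t$ preserves $\delta(G)$. Since $\kappa$ has no atoms and $M_0>1$, there is a unique scale in which $\widehat\kappa(1)=1$. We then call $G$ \emph{normalized}. The aim of this section is to show that an approximate solution has an almost exponential density on every scale larger than its error.

\begin{theorem}\label{reg}
Let $G_j\in\mathcal S$ be normalized and let $\delta_j=\delta(G_j)$. If $\ell_j\to0$ and $\delta_j/\ell_j\to0$, then $G_j(t)\to e^{-t}$ for all $t$, and
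\[
\sup_{t\ge0}\Big|\frac{G_j(t)-G_j(t+\ell_j)}{\ell_j}-e^{-t}\Big|\to0 .
\]
\end{theorem}

We need three lemmas. In arguments about a sequence $G_j$, the index $j$ is large, the terms $o(1)$ are uniform in $t$, and constants may depend on the sequence but not on $j$ or $t$.

\begin{lemma}\label{mode}
Let $\nu$ be a finite positive measure on $[0,\infty)$, and let either $\re z>0$, or $\re z=0$ and $\int y\,\nu(dy)<\infty$. Put $h(s)=\int_{(s,\infty)}e^{-z(y-s)}\nu(dy)$. For bounded continuous $f$ the function $A=h\star f$ satisfies
\[
A'=-zA+\nu\star f-\widehat\nu(z)f .
\]
\end{lemma}
\pf By Fubini's theorem, $e^{zt}A(t)=\int e^{-zy}\int_t^{t+y}e^{zx}f(x)\,dx\,\nu(dy)$. It remains to differentiate. \eop

\begin{lemma}\label{tail}
If $G_j$ are normalized and $\delta_j\to0$, then $G_j(t)\le C(e^{-t}+\delta_j)$. In particular, the measures $\mu_j$ are tight.
\end{lemma}
\pf It suffices to prove this along a subsequence of any given subsequence. Fix $u_0\in(0,1)$ with $M_0-W(u_0)>1$, and rescale temporarily so that $G_j(1)=u_0$. By Helly's theorem we may assume that $G_j\to G_*$ at the continuity points $t>0$ of a right-continuous $G_*$. From
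\[
G_j(t)\ge(M_0-W(u_0))\,G_j(t+1)-\delta_j
\]
we get $G_*(\infty)=0$. So $\mu_j$ and $\kappa_j$ converge weakly on $[0,\infty)$, and the limit $\kappa_*$ satisfies $\kappa_*(t,\infty)=W(G_*(t))$.

Now $\kappa_j\star G_j(t)$ is the $\mu_j\otimes\kappa_j$ measure of the open set $\{x-y>t\}$. Letting $j\to\infty$ and then $t\downarrow0$, we obtain
\begin{equation}\label{atom}
G_*(0)\ge\kappa_*\{0\}G_*(0)+\int_{(0,\infty)}G_*\,d\kappa_* ,\qquad G_*(0)\ge u_0.
\end{equation}

We claim that $\kappa_*\{0\}<1$. Otherwise \eqref{atom} shows that $\kappa_*\{0\}=1$ and that the remaining mass $M_0-1$ lies where $G_*=0$. Then $G_*=c\,{\rm I}_{[0,x_0)}$ for some $c\in(0,1)$ and $x_0\in[1,\infty)$. Put $I=[0,x_0/2]$, $J=(x_0/2,\infty)$ and
\[
\Gamma_j=\int_I\int_J\big(G_j(y)-G_j(t+y)\big)\kappa_j(dy)\kappa_j(dt).
\]
We have $\kappa_j(I)\to1$, and $\int_JG_j(y+t)\kappa_j(dt)\to0$ uniformly in $y\in J$. So the approximate equation at the points $y\in J$ gives $\Gamma_j\to0$.

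At the points $t\in I$ the equation gives
\[
\int_JG_j(t+y)\kappa_j(dy)\le G_j(t)-G_j(3x_0/4)\,\kappa_j[0,x_0/4]+\delta_j=G_j(t)-c+o(1).
\]
Also $\int_JG_j\,d\kappa_j\to c'=\int_0^cuw(u)du>0$. The inner integral in $\Gamma_j$ is nonnegative, so
\[
\liminf\Gamma_j\ge\int_c^1(c'+c-u)_+\,w(u)du>0 .
\]
This contradiction proves the claim.

Hence $\widehat\kappa_*(\lambda)=1$ has a unique root $\lambda\in(0,\infty)$, and the roots of $\widehat\kappa_j(\lambda_j)=1$ converge to it. Therefore in the normalized scale, too, $\kappa_j$ converges weakly to a measure not concentrated at zero. Apply lemma \ref{mode} in that scale, with $\nu=\kappa_j$, $z=1$ and $f=G_j$. Since $A'\le-A+\delta_j$ and $A(0)\le\int h=M_0-1$,
\[
G_j(t+1)\int_0^1h(s)ds\le A(t)\le M_0e^{-t}+\delta_j .
\]
Finally, $\int_0^1h=\int e^{-y}(e^{\min(y,1)}-1)\kappa_j(dy)$ has a positive limit. \eop

The next lemma is an approximate Choquet--Deny theorem. Its proof adapts the exchangeability argument used for the exact equation in \cite{ARS}.

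\begin{lemma}\label{CD}
Let $u_j:[0,\infty)\to[0,1]$ be continuous, with $\|u_j-\kappa_j\star u_j\|\to0$ and $u_j(t)\le Ce^{-bt}+o(1)$ for some $b\ge0$. Then
\[
\sup_{t\ge0}\int\big(u_j(t+y)-e^{-by}u_j(t)\big)_+\kappa_j(dy)\to0 .
\]
\end{lemma}
\pf Take any sequence $t_j$. Let $\kappa_j'$ be the restriction of $\kappa_j$ to the set where the integrand at $t=t_j$ is positive, and let $\kappa''_j=\kappa_j-\kappa'_j$. Passing to a subsequence, assume that the limits
\[
\theta=\lim\widehat{\kappa_j'}(b),\qquad \pi(i,l)=\lim\big((\kappa_j')^{*i}*(\kappa_j'')^{*l}\big)\star u_j(t_j),\quad i,l\ge0,
\]
exist. We have $\pi(i,l)\ge0$ and $\pi(i,l)=\pi(i+1,l)+\pi(i,l+1)$. So the sequence $\pi(i,0)$ is completely monotone. By Hausdorff's moment theorem, $\pi(i,0)=\int x^i\rho(dx)$ for a finite positive measure $\rho$ on $[0,1]$.

The bound on $u_j$ gives $\pi(i,0)\le C\theta^i$ for all $i$, so $\rho$ is carried by $[0,\theta]$. The integral in the lemma therefore tends to $\pi(1,0)-\theta\pi(0,0)\le0$. \eop

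\noindent\textbf{Proof of theorem \ref{reg}.} We mostly omit the index $j$. Put
\[
q=q(\ell)=\sup_t\mu(t,t+\ell],\qquad u(t)=\mu(t,t+\ell]/q .
\]
In steps 1--4 we replace the assumptions on $\ell$ by $q\to0$ and $\delta/q\to0$. The function $u$ is continuous, $\sup u=1$, and $\|u-\kappa\star u\|\le2\delta/q\to0$.

Call a set \emph{separated} if its points are at mutual distances at least $\ell$. If all separated subsets of $D$ have at most $N$ points, then $D$ is covered by at most $N$ intervals of length $2\ell$. Hence
\begin{equation}\label{cover}
\mu(D-t)\le2Nq\quad\text{for all }t .
\end{equation}

\emph{Step 1: $u(t)\le Ce^{-t}+o(1)$.} We may assume $G(t)>0$. Let $D=\{s\ge t:u(s)>\Lambda G(t)\}$. For separated points $s\in D$ the intervals $(s,s+\ell]$ are disjoint and lie in $(t,\infty)$, so there are at most $1/(\Lambda q)$ such points. By \eqref{cover} and \eqref{basic}, $\kappa(D-t)\le1/2$ for a large constant $\Lambda$. Split $\kappa\star u(t)$ into the integrals over $D-t$ and its complement. Lemma \ref{CD} with $b=0$ gives
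\[
u(t)\le\tfrac12u(t)+M_0\Lambda G(t)+o(1),
\]
and lemma \ref{tail} completes the step.

\emph{Step 2: approximate invariance.} We can now apply lemma \ref{CD} with $b=1$. Since $\widehat\kappa(1)=1$, the $\kappa$-integral of $u(t+y)-e^{-y}u(t)$ is $o(1)$. So the positive part may be replaced by the absolute value. The integrand is bounded, and $\mu\{w(G)<\eta\}\to0$ as $\eta\to0$, uniformly in $j$. Thus $\kappa$ may be replaced by $\mu$:
\begin{equation}\label{inv}
\sup_t\int|u(t+y)-e^{-y}u(t)|\,\mu(dy)\to0 .
\end{equation}

\emph{Step 3: a dichotomy.} Pass to a subsequence along which $u(0)\to c_0$. We show that if $t_j\to t<\infty$ and $e^{t}u(t_j)\to c>0$ along a further subsequence, then $c=c_0$.

Put $f(s)=u(s)-c_0e^{-s}$. By \eqref{inv} at $t=0$, $\mu\{|f|>\eta\}\to0$ for each $\eta>0$. For $x\le s$ we have $(x,x+\ell]\subset(x,s]\cup(s,s+\ell]$, so
\begin{equation}\label{onesided}
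f(s)\ge f(x)-\mu(x,s]/q .
\end{equation}
Let $D=\{s:u(s)\ge\eta,\ |f(s)|>2\eta\}$ and $s\in D$. By \eqref{onesided}:
\begin{itemize}
\item if $f(s)>2\eta$, then $f>\eta$ on $\{x:G(s)-\eta q<G(x)<G(s)\}$;
\item if $f(s)<-2\eta$, then $f<-\eta$ on $\{x:G(s)<G(x)<G(s)+\eta q\}$.
\end{itemize}
At $N$ separated points of $D$ the values of $G$ are at least $\eta q$ and differ by at least $\eta q$. So the corresponding sets of each kind are disjoint, and all of them except possibly one have $\mu$-measure $\eta q$. Hence $(N-1)\eta q\le2\mu\{|f|>\eta\}$, and \eqref{cover} gives $\mu(D-t_j)\to0$.

Suppose that $c\ne c_0$. Choose $L$ with $\mu[0,L]\ge1/2$ for all large $j$, and $\eta$ with $3\eta<e^{-t-L}\min(c,|c-c_0|)$. By \eqref{inv}, $u(t_j+y)-ce^{-t-y}\to0$ in $\mu$-measure. Thus $\mu(D-t_j)\ge1/2-o(1)$, a contradiction.

\emph{Step 4: identification of the limit.} By step 1 the maximum of $u$ is attained at a bounded sequence of points. Step 3 gives $c_0\ge1$, and so $c_0=1$. Suppose that $e^tu(t)$ does not tend to $1$ uniformly on some bounded interval. By the intermediate value theorem there are a fixed $\eta\in(0,1)$ and, along a subsequence, bounded $t_j$ with $|e^{t_j}u(t_j)-1|=\eta$. This contradicts step 3. Together with step 1, we have proved that $\sup_t|u(t)-e^{-t}|\to0$.

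Next,
\[
\frac q\ell\int_0^tu(s)ds=\frac1\ell\int_0^\ell\big(G(s)-G(t+s)\big)ds=1-G(t)+O(q).
\]
Taking $t$ large and using tightness we get $q/\ell\to1$. Then the same identity gives $G(t)\to e^{-t}$.

\emph{Step 5.} Let $\ell$ be as in the theorem. Tightness gives $q\ge c\ell$, so $\delta/q\to0$. Suppose that $q$ stays away from zero along a subsequence. The function $q(\cdot)$ is continuous and $q(0)=0$, so there is $\ell'<\ell$ with $q(\ell')=\sqrt\ell$. Steps 1--4 apply to $\ell'$ and give $\sqrt\ell/\ell'\to1$, which is impossible. So $q\to0$, and steps 1--4 apply to $\ell$. \eop

\section{The Order of Stability}

The function $M$ is analytic for $\re z>-a$ and tends to zero at infinity in $\re z\ge0$. So the set
\[
Z=\{z\ne1:\ \re z\ge0,\ M(z)=1\}
\]
is finite. Its points have real part less than one, because $M$ decreases on the real axis and $|M(z)|<M(\re z)$ off it. We assume that they are simple roots. This holds in the case \eqref{red}, since the derivative of $\prod(mz+l)$ has only negative zeros. If $Z\neq\emptyset$, let $\sigma=\max_{z\in Z}\re z$, in agreement with section 2.

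\subsection{The upper bound}

For $\beta\in[0,1)$ and $\varepsilon\in(0,1)$ put
\[
E_\beta(x)=\int_0^{\max(x,0)}e^{\beta s}ds,\qquad
\varphi_\varepsilon(t)=\begin{cases}\varepsilon,&Z=\emptyset,\\ \varepsilon\big(1+E_\sigma(\ln\frac1\varepsilon-t)\big),&Z\ne\emptyset.\end{cases}
\]

\begin{theorem}\label{general}
There is $C=C(w)$ such that for all $\varepsilon\in(0,1)$ and all $G\in\mathcal S$ with $\delta(G)\le\varepsilon$ there is $\lambda>0$ with
\[
|G(t/\lambda)-e^{-t}|\le C\varphi_\varepsilon(t),\qquad t\ge0 .
\]
\end{theorem}
\pf Suppose not. Then there are normalized $G_j$ and $\varepsilon_j\ge\delta(G_j)$ with
\[
N_j=\sup_t|G_j(t)-e^{-t}|/\varphi_{\varepsilon_j}(t)\to\infty .
\]
Since $N_j\le1/\varepsilon_j$, the numbers $\ell_j=\varepsilon_j\sqrt{N_j}$ satisfy the assumptions of theorem \ref{reg}. Omit the index, and put $T=\ln(1/\ell)$ and $B(t)=G(t)-e^{-t}$. We shall prove that $|B|\le C\varphi_\ell$. As $\varphi_\ell\le\sqrt N\varphi_\varepsilon$, this gives $N\le C\sqrt N$, a contradiction.

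\emph{Step 1: smoothing the kernel.} We have $B(0)=0$ and $\|B-\kappa\star B\|\le\ell$. By theorem \ref{reg}, $B$ oscillates by at most $3\ell$ on intervals of length $\ell$. By lemma \ref{tail}, $G(t)\le Ce^{-t}$ for $t\le T$, and $|B(t)|\le C\ell$ for $t\ge T-1$. Define
\[
K(y)=\ell^{-1}\kappa(y-\ell,y]\;{\rm I}\{y\le T\},\qquad K_0(y)=w(e^{-y})e^{-y},
\]
so that $\widehat K_0=M$. For bounded $f$,
\[
\int fK\,dy=\int\frac1\ell\int_x^{x+\ell}f(y){\rm I}\{y\le T\}\,dy\,\kappa(dx).
\]
Hence $\rho=B-K\star B$ satisfies $\|\rho\|\le C\ell$, and $\widehat K(1)=1+O(\ell)$.

By theorem \ref{reg}, for each $y>0$,
\[
K(y)=\ell^{-1}\big(W(G(y-\ell))-W(G(y))\big)\to K_0(y).
\]
Also $\int K\le M_0=\int K_0$ and $\int_y^\infty K\le Ce^{-ay}$. Scheff\'e's lemma and this tail bound give
\begin{equation}\label{L1}
\int(1+y)|K-K_0|\,dy\to0 .
\end{equation}

\emph{Step 2: decomposition of $B$.} For $z\in Z\cup\{1\}$ let $h_z$ and $h_z^0$ be the functions of lemma \ref{mode} for $K$ and $K_0$. Put $A_z=h_z\star B$ and $\eta_z=\widehat K(z)-1$. By \eqref{L1}, $\|h_z-h_z^0\|_1\to0$ and $\eta_z\to0$. Lemma \ref{mode} gives
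\begin{equation}\label{ode}
A_z'=-zA_z-\rho-\eta_zB .
\end{equation}

Let $\iota$ be the unit mass at zero. We use the Wiener--Gelfand theorem for the convolution algebra $\mathbb C\iota+L^1(0,\infty)$, see \cite{GRS}: elements whose Laplace transforms have no common zero in $\{\re\zeta\ge0\}\cup\{\infty\}$ generate the unit ideal. The transforms of $\iota-K_0$ and $h^0_z$ are $1-M(\zeta)$ and $(1-M(\zeta))/(\zeta-z)$. The roots are simple, so there are elements $R,R_z$, depending only on $w$, with
\begin{equation}\label{bezout}
R*(\iota-K_0)+\sum_{z\in Z\cup\{1\}}R_z*h_z^0=\iota .
\end{equation}
Replacing $K_0,h^0_z$ by $K,h_z$ and applying the identity to $B$, we get
\[
B=R\star\rho+\sum_{z\in Z\cup\{1\}}R_z\star A_z+\nu\star B,\qquad\|\nu\|_1\to0 .
\]
Since $\eta_1=O(\ell)$, \eqref{ode} gives $A_1(t)=A_1(0)e^{-t}+O(\ell)$. So $R_1\star A_1$ is a multiple of $e^{-t}$ up to $O(\ell)$. The condition $B(0)=0$ determines that multiple:
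\begin{equation}\label{dec}
B(t)=U(t)-U(0)e^{-t},\qquad U=\sum_{z\in Z}R_z\star A_z+\nu\star B+O(\ell).
\end{equation}
If $Z=\emptyset$, then $\|B\|\le C\ell+o(1)\|B\|$, and we are done.

\emph{Step 3: the complex roots.} Let $Z\ne\emptyset$. For fixed $\beta\in[\sigma,1)$ put
\[
\psi_\beta(t)=\ell\big(1+E_\beta(T-t)\big),\qquad \|f\|_{(\beta)}=\sup|f|/\psi_\beta .
\]
Since $\psi_\beta$ is nonincreasing, the operator $f\mapsto\nu'\star f$ is bounded in this norm by the total variation of $\nu'$. Since $E_\beta'\le1+E_\beta$, we also have $\psi_\beta(0)e^{-t}\le\psi_\beta(t)$.

Let $z\in Z$. For $t\ge T$ we have $|A_z(t)|\le C\ell$. For $t<T$, integrating \eqref{ode} backwards from $T$ gives
\[
|A_z(t)|\le C\psi_\sigma(t)+|\eta_z|\,\|B\|_{(\beta)}\int_t^Te^{\sigma(s-t)}\psi_\beta(s)ds .
\]
For $\beta>0$ and $s\le T$, $\psi_\beta(s)$ is of the order $\ell e^{\beta(T-s)}$. Thus the last integral is at most $C\Lambda\psi_\beta(t)$, where $\Lambda=1$ if $\beta>\sigma$ and $\Lambda=T$ if $\beta=\sigma$. For $\beta=\sigma=0$ this follows from monotonicity. Now \eqref{dec} yields
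\begin{equation}\label{boot}
\|B\|_{(\beta)}\le C+\big(o(1)+C\Lambda\max_{z\in Z}|\eta_z|\big)\|B\|_{(\beta)} .
\end{equation}

First take $\beta=(1+\sigma)/2$. Then $\|B\|_{(\beta)}\le C$, so $\|B\|\le C\ell^{1-\beta}$. This improves the estimate of $\eta_z$. For $y\le T$,
\[
W(G(y))-W(G(T-\ell))\le\int_y^\infty K\le W\big(G((y-\ell)_+)\big).
\]
So $|\int_y^\infty(K-K_0)|$ is at most $C\ell^{a(1-\beta)}$ for $y\le T$, and at most $Ce^{-ay}$ for $y>T$. Integration by parts gives $|\eta_z|\le CT\ell^{a(1-\beta)}$, and hence $T\eta_z\to0$. We can now use \eqref{boot} with $\beta=\sigma$, and we obtain $|B|\le C\psi_\sigma=C\varphi_\ell$. \eop

\noindent\textbf{Proof of theorem \ref{main}(a).} We may assume $\Delta(F)<1$. Let $\Delta(F)<\varepsilon<1$ and $T=\ln(1/\varepsilon)$. Rescale $G(t)=(1-F(e^t))^m$ as in theorem \ref{general}, and put $B=G-e^{-t}$. Then
\[
d(F)\le\sup_t|G(t)^{1/m}-e^{-t/m}|\le\sup_t\min\big\{|B(t)|^{1/m},\ |B(t)|e^{(1-1/m)t}\big\}.
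\]
If $\sigma<0$ or $t\ge T$, the minimum is at most $C\varepsilon^{1/m}$. If $\sigma\ge0$ and $t=T-x$ with $0\le x\le T$, it is at most
\[
C\varepsilon^{1/m}\big(1+E_\sigma(x)\big)e^{-(1-1/m)x}.
\]
For $\sigma>0$ this is at most $C\max(\varepsilon^{1/m},\varepsilon^{1-\sigma})$. For $\sigma=0$ lemma \ref{roots} gives $m\ge2$, and it is at most $C\varepsilon^{1/m}$. Let $\varepsilon\downarrow\Delta(F)$. \eop

\subsection{Least favourable alternatives}

Suppose that $G\in\mathcal S$ is the sum of a multiple of $e^{-t}$ and a function $g$. By \eqref{basic}, $G-\kappa\star G$ vanishes at zero. Since $\kappa\star e^{-t}$ is a multiple of $e^{-t}$,
\begin{equation}\label{pert}
G(t)-\kappa\star G(t)=v(t)-v(0)e^{-t},\qquad v=g-\kappa\star g .
\end{equation}

\noindent\textbf{Proof of theorem \ref{main}(b).} Let $T=\ln(1/\varepsilon)$. We construct $G$ and define $Q_\varepsilon$ by $1-Q_\varepsilon(e^t)=G(t)^{1/m}$.

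\emph{The case $\gamma=1/m$.} Let $G(t)=e^{-t}$ on $[0,T]$, and let $G$ decrease linearly to zero on $[T,T+1]$. The supremum and the total variation of $g=G-e^{-t}$ are $O(\varepsilon)$. By \eqref{pert} the same is true of $G-\kappa\star G$. If $e^{-\lambda t}$ is within $\varepsilon^{1/m}/2$ of $G^{1/m}$ at $t=T\ge1$, then $\lambda\le2$, and at $t=T+1$ the two differ by at least $e^{-2}\varepsilon^{1/m}/2$. So $d(Q_\varepsilon)\ge c\varepsilon^{1/m}$.

\emph{The case $\gamma=1-\sigma<1/m$.} Here $\sigma>0$. Fix $z\in Z$ with $\re z=\sigma$. For $|\zeta-z|\le1/T$ put $\theta=c_1e^{-(1-\re\zeta)T}$, which is of the order $\varepsilon^{1-\sigma}$, and
\[
g(t)=\theta\re\big(e^{-\zeta t}-e^{-\zeta\max(t,T)}\big),\qquad G_\zeta(t)=(1-g(0))e^{-t}+g(t).
\]
For a small constant $c_1>0$ we have $|g'(t)|\le e^{-t}/4$. So $G_\zeta\in\mathcal S$ for small $\varepsilon$. Let $\kappa_\zeta$ be its kernel. Then
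\[
\widehat\kappa_\zeta(\zeta)-M(\zeta)=-\zeta\int_0^\infty e^{-\zeta y}\big(W(G_\zeta(y))-W(e^{-y})\big)dy=O(\varepsilon^{a(1-\sigma)}).
\]
Consequently the continuous map $\zeta\mapsto\zeta-(\widehat\kappa_\zeta(\zeta)-1)/M'(z)$ takes values $z+O(T^{-2})$, and it sends the disc $|\zeta-z|\le1/T$ into itself. By Brouwer's theorem there is $\zeta$ with $\widehat\kappa_\zeta(\zeta)=1$. Take $G=G_\zeta$.

The term $e^{-\zeta t}$ now contributes nothing to $v$ in \eqref{pert}. The supremum and the total variation of $\theta e^{-\zeta\max(t,T)}$ are $O(\varepsilon)$, so the same is true of $G-\kappa\star G$.

On the other hand, $(G(t)-e^{-t})/\theta\to\re e^{-zt}-e^{-t}$. Suppose that $\|G-e^{-\lambda t}\|=o(\theta)$ along a sequence, with $\lambda=\lambda(\varepsilon)$. Taking $t=1$ gives $\lambda-1=O(\theta)$, and then the above limit must be a multiple of $te^{-t}$. This is false, since $\sigma<1$. Hence $m\,d(Q_\varepsilon)\ge\inf_\lambda\|G-e^{-\lambda t}\|\ge c\varepsilon^{1-\sigma}$.

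In both cases $G(t)\to e^{-t}$ and $G'(t)\to-e^{-t}$ for each $t$. By Scheff\'e's lemma $Q_\varepsilon$ converges in total variation to the Pareto law with $\alpha=1/m$. \eop

\section{Test Statistic $V_n$}

From now on constants depend only on $k$ and $m$, unless stated otherwise. The first consequence of theorem \ref{main} involves no probability.

\begin{theorem}\label{path}
For every sample of $n\ge r$ distinct numbers from $(1,\infty)$,
\[
cV_n\le D_n\le C(V_n+1/n)^\gamma .
\]
If $m=1$ and $r\le13$, in particular for the statistic of \cite{OJM}, then $cV_n\le D_n\le CV_n$.
\end{theorem}
\pf Lemma \ref{lip} gives $V_n\le3rD_n+r^2/n$, and $D_n\ge1/(2n)$. For the upper bound take a continuous $F$ with $\|F-F_n\|\le1/n$. Then $D_n\le d(F)+1/n$ and $\Delta(F)\le V_n+C/n$, and theorem \ref{main} applies. Finally, every ratio of two observations is smaller than the largest observation, so $V_n\ge1/n$ when $m=1$. \eop

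\subsection{Bahadur efficiency}

Let $p_n$ be the attained level of $V_n$, that is, $P_{H_0}\{V_n\ge v\}$ at the observed value $v$. Let $c_V^-(F)$ and $c_V^+(F)$ be the lower and upper limits of $-\frac2n\ln p_n$ when the data come from $F$. When they agree, their common value is the Bahadur exact slope, see \cite{Bahadur}. We write $\rm KL$ for the Kullback--Leibler information.

\begin{lemma}\label{bump}
There are absolutely continuous $\Phi_\theta$, $0\le\theta\le\theta_0$, with $\Phi_0\in\mathcal P$, ${\rm KL}(\Phi_\theta,\Phi_0)\le C\theta^2$ and $3r\,d(\Phi_\theta)\ge\Delta(\Phi_\theta)\ge c\theta$.
\end{lemma}
\pf Take $G=e^{-t}+\theta g$, where $g\ge0$ is smooth, nonzero and supported in $[1,2]$. The likelihood ratio is $1+O(\theta)$ uniformly, which gives the bound on $\rm KL$. By \eqref{pert}, $G(2)-\kappa\star G(2)=\theta e^{-2}\int g\,d\kappa\ge c\theta$. \eop

\begin{theorem}\label{slope}
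For every continuous $F$, almost surely,
\[
c\,\Delta(F)^2\le c_V^-(F)\le c_V^+(F)\le C\Delta(F)^2 .
\]
Hence both slopes lie between $c\,d(F)^{2/\gamma}$ and $C\,d(F)^2$. The lower order is attained at the alternatives $Q_\varepsilon$.
\end{theorem}
\pf By lemma \ref{lip}, $V_n\to\Delta(F)$ almost surely. The lower bound follows from the same lemma under $H_0$ and the inequality (see \cite{Massart})
\begin{equation}\label{DKW}
P\{\|F_n-F\|>x\}\le2e^{-2nx^2}.
\end{equation}

For the upper bound we use Stein's lemma, see \cite{Bahadur}: events whose probability under $\Phi_\theta$ tends to one have probability at least $\exp(-n{\rm KL}(\Phi_\theta,\Phi_0)-o(n))$ under $\Phi_0$. Let $c$ be the constant of lemma \ref{bump}. If $\Delta(F)<v<c\theta\le c\theta_0$, we apply this to the events $\{V_n\ge v\}$ and get $c_V^+(F)\le C\theta^2$. Then we let $c\theta\downarrow\Delta(F)$.

If $\Delta(F)\ge c\theta_0$, it is enough to bound the slope by a constant. Every sample contained in $[2,3]$ has $V_n=1$, so always $p_n\ge e^{-Cn}$. The last assertions follow from theorem \ref{main}. \eop

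The same proof shows that the slopes of $D_n$ are at least $4d(F)^2$, and at most $Cd(F)^2$ when $d(F)$ is below some $d_0>0$. Therefore the Bahadur efficiency of $V_n$ relative to $D_n$ is bounded away from zero over all continuous $F$ with $0<d(F)<d_0$ if and only if $m=1$ and $r\le13$.

\subsection{Locally invisible alternatives}

Locally optimal alternatives were found in \cite{OJM} and \cite{Volkova16}. We now describe the opposite extreme.

\begin{theorem}\label{blind}
Let $F_\theta$ be absolutely continuous distributions on $[1,\infty)$, differentiable in quadratic mean at $\theta=0$ with score $s$, and let $F_0(x)=1-x^{-\alpha}$. Then $c_V^+(F_\theta)=o(\theta^2)$ if and only if
\[
s(x)=b\,(\alpha\ln x-1)+\re\sum_z b_z\big((mz-m+1)x^{m\alpha(1-z)}-1\big)
\]
for some $b\in\mathbb R$ and $b_z\in\mathbb C$. The sum is over the roots $z\ne1$ of \eqref{char} with $\re z>1-\frac1{2m}$.
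\end{theorem}
\pf We may take $\alpha=1/m$. Then $G_\theta=e^{-t}+\theta g+o(\theta)$ uniformly, where
\[
g(t)=me^{-(1-1/m)t}\int_{e^t}^\infty s\,dF_0 .
\]
We have $g(0)=0$. By the Cauchy--Schwarz inequality, $g(t)=o(e^{-(1-1/(2m))t})$ as $t\to\infty$. Since $g$ is uniformly continuous and $\kappa_\theta\to K_0\,dy$ weakly, $\kappa_\theta\star g\to K_0\star g$ uniformly. By theorem \ref{slope} and \eqref{pert}, the slope is $o(\theta^2)$ if and only if $g-K_0\star g$ is a multiple of $e^{-t}$.

For $f=te^{-t}$ we have $f-K_0\star f=M'(1)e^{-t}\ne0$. If $f$ is a bounded continuous solution of $f=K_0\star f$, then $h_z^0\star f$ is a multiple of $e^{-zt}$ by lemma \ref{mode}. By \eqref{bezout}, such solutions are exactly the linear combinations of $e^{-zt}$, $z\in Z\cup\{1\}$. So the condition is that $g$ is a linear combination of $te^{-t}$ and $e^{-zt}-e^{-t}$, $z\in Z$.

A nonzero trigonometric sum does not tend to zero, so the decay of $g$ excludes the roots with $\re z\le1-\frac1{2m}$. Solving for $s$ gives the stated form. \eop

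The first term of $s$ corresponds to a change of $\alpha$. If the sum is not zero, then $d(F_\theta)$ is of the order $|\theta|$, by the argument at the end of section 4. By Pinsker's inequality the Kullback--Leibler distance to $\mathcal P$ is then at least of the order $\theta^2$, so the local Bahadur efficiency is zero. All the functions $s$ above are centered and square integrable, and so they do occur as scores.

\begin{example}
Let $m=1$. It is known that $\sigma>1/2$ if and only if $r\ge27$, see \cite{CLP}. So regular alternatives of this kind exist exactly for $r\ge27$. For $14\le r\le26$ the slope is of the order $\theta^2$ along every regular family which is not tangent to $\mathcal P$, although $\gamma<1$. In this range no single local efficiency reveals the loss of rate.
\end{example}

\section{Power Comparison}

Fix a level $\alpha_0\in(0,1)$, and reject $H_0$ when $V_n$ exceeds its null $(1-\alpha_0)$-quantile $v_n$. Under $H_0$, $\sqrt nV_n$ converges in distribution, by the weak convergence of U-empirical processes \cite{Silverman}. We show that the separation rate of this test is exactly $n^{-\gamma/2}$, whereas the minimax rate is $n^{-1/2}$.

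\begin{theorem}\label{power}
(a) There are $c,C>0$, depending on $k,m,\alpha_0$, such that for $n\ge r$ and every continuous $F$ with $d(F)\ge Cn^{-\gamma/2}$,
\[
P_F\{V_n\le v_n\}\le2\exp\big(-cn\,d(F)^{2/\gamma}\big).
\]

(b) If $0<\rho_n=o(n^{-\gamma/2})$, there are absolutely continuous $F^{(n)}$ with $d(F^{(n)})\ge\rho_n$ under which $\sqrt nV_n$ has the same limit distribution as under $H_0$.

(c) The test based on $D_n$ satisfies (a) with $1$ in place of $\gamma$. If $\rho_n=o(n^{-1/2})$, then for any tests of level $\alpha_0$ the infimum of the power over continuous $F$ with $d(F)\ge\rho_n$ is at most $\alpha_0+o(1)$.
\end{theorem}
\pf (a) By lemma \ref{lip} and \eqref{DKW}, $v_n=O(n^{-1/2})$. For large $C$, theorem \ref{main} gives $\Delta(F)\ge2(v_n+r^2/n)$. Then $V_n\le v_n$ implies $\|F_n-F\|\ge\Delta(F)/(6r)$. Apply \eqref{DKW} and theorem \ref{main} once more.

(b) Take $F^{(n)}=Q_{\varepsilon_n}$ with $c\varepsilon_n^\gamma=\rho_n$. Then $\Delta(F^{(n)})=o(n^{-1/2})$. Couple the sample with a sample from the limiting Pareto law $F^\circ$, so that the pairs $(X_i,X_i^\circ)$ are i.i.d. and $P\{X_i\ne X_i^\circ\}=\tau_n\to0$. We claim that
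\begin{equation}\label{couple}
E\big\|(H_n-H_{F^{(n)}})-(H_n^\circ-H_{F^\circ})\big\|\le C\sqrt{\tau_n/n}.
\end{equation}
A U-statistic of degree $r$ is an average, over permutations of the sample, of means over $N=\lfloor n/r\rfloor$ disjoint blocks. Let $Y_i,Y_i^\circ$ be the ratios in the $i$-th block, and let $\epsilon_i$ be independent random signs. By convexity and symmetrization, the left side of \eqref{couple} is at most
\[
\frac2N\,E\sup_x\Big|\sum_{i:\,Y_i\ne Y_i^\circ}\epsilon_i\big({\rm I}\{Y_i\le x\}-{\rm I}\{Y_i^\circ\le x\}\big)\Big| .
\]
Given the data, each of the two sums runs through positions of a simple random walk with $N'$ steps, where $EN'\le Nr\tau_n$. By Doob's inequality its expected maximal modulus is at most $2\sqrt{N'}$. This proves \eqref{couple}. The same bound holds for $L_n$, so $\sqrt n|V_n-V_n^\circ|\to0$ in probability.

(c) The first part follows from $|D_n-d(F)|\le\|F_n-F\|$ and \eqref{DKW}. For the second take $\Phi_\theta$ from lemma \ref{bump} with $\theta=C\rho_n$. Then $n\,{\rm KL}(\Phi_\theta,\Phi_0)\to0$, so the total variation distance between the laws of the two samples tends to zero. \eop

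\begin{example}
For $k=m=1$ the test is minimax rate optimal. Its limiting process, which was not identified in \cite{OJM}, has a simple form. Put $u=t^{-\alpha}$, $v=s^{-\alpha}$ and $f_u(v)=(1-2v/u)\,{\rm I}\{v<u\}$. The projection computed in section 4 of \cite{OJM} satisfies $2\psi(s;t)=uf_1(v)-f_u(v)$. Moreover $\int_0^1f_u=0$ and $\int_0^1f_uf_{u'}=u^2/(3u')$ for $u\le u'$. This is the covariance of $\xi(u^3)/(\sqrt3\,u)$, where $\xi$ is a standard Brownian motion. Hence, under $H_0$,
\[
\sqrt n\,V_n\overset{d}{\rightarrow}\frac1{\sqrt3}\sup_{0<u\le1}\Big|\frac{\xi(u^3)}u-u\,\xi(1)\Big| .
\]
\end{example}

\section{Conclusion}

We found the exact stability exponent $\gamma=\min\{1/m,1-\sigma\}$ for the characterizations of Pareto distribution by a ratio of consecutive order statistics. It determines the worst-case order of the Bahadur slope and the separation rate of the corresponding Kolmogorov type tests. By the transformations $\ln X$ and $1/X$, the results hold equally for the exponential and the power function distributions.

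Exactly twelve of these tests lose no more than a constant factor against the minimum Kolmogorov distance test, and the test of \cite{OJM} is the first of them. All the others lose a power of the sample size. The constant $C$ in theorem \ref{main}(a) comes from a compactness argument, and we have no numerical bound for it.

\begin{thebibliography}{99}\small

\bibitem{ARS} A.A. Alzaid, C.R. Rao, D.N. Shanbhag, Solution of the integrated Cauchy functional equation on a half line using exchangeability, Sankhy\=a A 49 (1987), 189--194.

\bibitem{AV} T.A. Azlarov, N.A. Volodin, Characterization Problems Associated with the Exponential Distribution, Springer, 1986.

\bibitem{Bahadur} R.R. Bahadur, Some Limit Theorems in Statistics, SIAM, 1971.

\bibitem{BEK} D. Bhati, B. Ebner, S. Khandelwal, Testing the Pareto law through a Stein-Laplace characterization, arXiv:2611.22932.

\bibitem{CLP} B. Chauvin, Q. Liu, N. Pouyanne, Limit distributions for multitype branching processes of $m$-ary search trees, arXiv:1112.0256.

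\bibitem{GRS} I. Gelfand, D. Raikov, G. Shilov, Commutative Normed Rings, Chelsea, 1964.

\bibitem{GL} H.-M. Gu, K.-S. Lau, Integrated Cauchy functional equation with an error term and the exponential law, Sankhy\=a A 46 (1984), 339--354.

\bibitem{LR} K.-S. Lau, C.R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, Sankhy\=a A 44 (1982), 72--90.

\bibitem{MP} H.M. Mahmoud, B. Pittel, Analysis of the space of search trees under the random insertion algorithm, J. Algorithms 10 (1989), 52--75.

\bibitem{Massart} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, Ann. Probab. 18 (1990), 1269--1283.

\bibitem{Nikitin} Ya.Yu. Nikitin, Tests based on characterizations, and their efficiencies: a survey, arXiv:1707.01522.

\bibitem{NV} Ya.Yu. Nikitin, K.Yu. Volkova, Asymptotic efficiency of goodness-of-fit tests for the power function distribution based on Puri--Rubin characterization, arXiv:1207.0730.

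\bibitem{NDB} S. Nila, I. Das, N. Balakrishna, Goodness-of-fit testing for the Pareto type-I distribution based on a mean residual life characterization, arXiv:2609.04933.

\bibitem{Obradovic} M. Obradovi\'c, On asymptotic efficiency of goodness of fit tests for Pareto distribution based on characterizations, Filomat 29 (2015), 2311--2324.

\bibitem{OJM} M. Obradovi\'c, M. Jovanovi\'c, B. Milo\v sevi\'c, Goodness of fit tests for Pareto distribution based on a characterization and their asymptotics, Statistics 49 (2015), 1026--1041; arXiv:1310.5510.

\bibitem{PR} P.S. Puri, H. Rubin, A characterization based on the absolute difference of two i.i.d. random variables, Ann. Math. Statist. 41 (1970), 2113--2122.

\bibitem{Rossberg} H.-J. Rossberg, Characterization of the exponential and the Pareto distributions by means of some properties of the distributions which the differences and quotients of order statistics are subject to, Math. Operationsforsch. Statist. 3 (1972), 207--216.

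\bibitem{Shimizu} R. Shimizu, Functional equation with an error term and the stability of some characterizations of the exponential distribution, Ann. Inst. Statist. Math. 32 (1980), 1--16.

\bibitem{Silverman} B.W. Silverman, Convergence of a class of empirical distribution functions of dependent random variables, Ann. Probab. 11 (1983), 745--751.

\bibitem{Volkova10} K.Yu. Volkova, On asymptotic efficiency of exponentiality tests based on Rossberg's characterization, J. Math. Sci. 167 (2010), 486--494.

\bibitem{Volkova16} K.Yu. Volkova, On asymptotic efficiency of goodness-of-fit tests for the Pareto distribution based on its characterization, arXiv:1408.4527.

\bibitem{Yan} R.V. Yanushkyavichyus, Convolution equations in problems of stability of characterizations of probability laws, Teor. Veroyatnost. i Primenen. 33 (1988), 720--734.

\end{thebibliography}

\end{document}
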